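\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\bf On the efficiency of the ``out-of-order'' \\ block Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Hobert proved that a block Gibbs sampler and its ``out-of-order''
version have the same geometric rate of convergence. It is shown that this
equivalence does not extend to the asymptotic variances of the estimators that
remain consistent, and the size of the failure is determined. With two blocks,
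a rate of at most $\rho$, and a conditional maximal correlation of at most
$\gamma$ inside the split block, the ratio of the out-of-order variance to the
original variance lies between $1/2$ and
$1+(1+\rho)(1+\gamma)/(2-2\gamma)$. Both constants are sharp for every
$\rho\in(0,1)$ and $\gamma\in[0,1)$. Over all $d$-block samplers with an $L^2$
spectral gap, the ratio has infimum $\sin^2(\pi/2d)$ and is unbounded above. In
the same class, a cyclic shift of whole blocks, which preserves both the target
and the rate, can change the asymptotic variance by a factor of
$\csc^2(\pi/2d)-O(1)$, while no reordering of the blocks can change it by a
factor of more than $\csc^2(\pi/2d)$.
\end{abstract}

\noindent\textit{Keywords:} Asymptotic variance, geometric rate of convergence,
Markov chain Monte Carlo, maximal correlation, scan order.

\section{Introduction}
\label{sec:intro}

Let $\Pi$ be the distribution of a random vector that has been divided into
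$d\ge2$ blocks, $B_1,\dots,B_d$. Suppose that the first block has two parts,
$B_1=(X,Y)$, and write $Z=(B_2,\dots,B_d)$. When the first block is sampled one
part at a time, the block Gibbs sampler generates a Markov chain
$\{(X_n,Y_n,Z_n)\}_{n=0}^\infty$ as follows.

\medskip\hrule\medskip
\noindent One sweep of the block Gibbs sampler:
\begin{enumerate}
\item Draw $X_{n+1}\sim\Pi_{X|Z}(\cdot|Z_n)$.
\item Draw $Y_{n+1}\sim\Pi_{Y|XZ}(\cdot|X_{n+1},Z_n)$.
\item Update $B_2,\dots,B_d$ in turn from their full conditionals to get
  $Z_{n+1}$.
\end{enumerate}
\hrule\medskip

The \textit{out-of-order} sampler runs these steps in the order $2,3,1$. Its
output is therefore $(X_{n+1},Y_n,Z_n)$, and its invariant distribution is
$\Pi^*(\df x,\df y,\df z)=\Pi_{X|Z}(\df x|z)\Pi_{YZ}(\df y,\df z)$, which
usually differs from $\Pi$. Prompted by an analysis of \citet{YR}, \citet{JH}
studied the case $d=2$. They proved that the two chains have the same geometric
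convergence rate, and they pointed out that some estimators based on the
out-of-order chain are still valid. Indeed, $\Pi$ and $\Pi^*$ give the same mean
to every function of the form
\begin{equation}\label{eq:g}
  g(x,y,z)=g_1(x,z)+g_2(y,z),\qquad g_1,g_2\in L^2(\Pi).
\end{equation}

\begin{remark}
On a finite space, these are the only functions whose mean is correct for every
target. If $\Pi$ is uniform on $\{(x,y,z),(x',y',z)\}$, then equality of the two
means says that $g(x,y,z)+g(x',y',z)=g(x,y',z)+g(x',y,z)$, and these identities
force \eqref{eq:g}.
\end{remark}

A main reason for studying convergence rates is to obtain central limit theorems
(CLTs), so one would like to know whether the equivalence extends to the
variances in those CLTs. Let $\sigma^2$ and $\sigma_*^2$ denote the asymptotic
variances of
\[
  \frac1n\sum_{m=1}^n g(X_m,Y_m,Z_m)
  \qquad\mbox{and}\qquad
  \frac1n\sum_{m=1}^n g(X_{m+1},Y_m,Z_m),
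\]
respectively. A small example shows that they can differ. Let $(X,Y)$ be
standard bivariate normal with correlation $c$, let $Z$ be an independent
standard normal, and take $g=z(x+y)$. In both averages the terms are
uncorrelated, and
\begin{equation}\label{eq:toy}
  \sigma^2=2(1+c),\qquad \sigma_*^2=2 .
\end{equation}
Here the discrepancy comes from the dependence between $X$ and $Y$. In general,
we measure that dependence by the \textit{conditional maximal correlation}
\[
  \gamma(\Pi)=\sup\big\{\E[a(X,Z)b(Y,Z)]:\ \E[a|Z]=\E[b|Z]=0,\
  \E a^2\le1,\ \E b^2\le1\big\},
\]
which vanishes exactly when $\Pi^*=\Pi$.

The same question arises for reorderings that are always valid. For
$1\le j\le d-1$, move the updates of $B_1,\dots,B_j$ from the start of the sweep
to the end, and let $\sigma_j^2$ denote the resulting asymptotic variance. (Now
$g\in L^2(\Pi)$ is arbitrary.) Such a \textit{cyclic shift} changes only the
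point in the sweep at which the state is recorded. It affects neither the
invariant distribution nor the convergence rate.

Earlier work on the order of Gibbs updates is mostly about invariance and
convergence. \citet{DJ} discuss which cyclic permutations of a partially
collapsed sampler preserve the target, and \citet{Has} compares the two orders
of a two-block sampler in Wasserstein distance. \citet{CLM} and \citet{MH} show
that the existence of a spectral gap does not depend on the scan, while
\citet{He}, \citet{GM} and \citet{Kw} compare the mixing times or gaps of
different scans. Asymptotic variances of deterministic and random scans are
compared by \citet{GMW}, \citet{An} and \citet{Qin}, the last of whom obtains
sharp constants for two blocks. Those comparisons concern averages taken after
every update, which a cyclic shift leaves unchanged. We know of no earlier
bounds on $\sigma_*^2/\sigma^2$ or, when $d\ge3$, on $\sigma^2/\sigma_j^2$.

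In this note, we find how far apart these variances can be. In the setting of
\citet{JH}, with a geometric rate of at most $\rho<1$ and
$\gamma(\Pi)\le\gamma<1$, we prove that
\[
  \frac12\le\frac{\sigma_*^2}{\sigma^2}\le
  1+\frac{(1+\rho)(1+\gamma)}{2(1-\gamma)},
\]
and that both constants are sharp whenever $\rho>0$
(Proposition~\ref{prop:two}). In particular, the ratio can approach $1/2$ and
can exceed $3/2$ even when $\Pi^*=\Pi$ and the rate is arbitrarily small. For
$d$-block samplers with a spectral gap, the sharp lower bound is
$\sin^2(\pi/2d)$, and there is no upper bound (Proposition~\ref{prop:many}). In
that class, the supremum of $\sigma^2/\sigma_j^2$ is of order $j(d-j)$. Its
maximum over $j$ equals $1$, $2+\sqrt3$ and $4+2\sqrt2$ for $d=2$, $3$ and $4$,
and is $4d^2/\pi^2+O(1)$ in general (Proposition~\ref{prop:shift}). This is
within an additive constant of the worst case over all permutations of the
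blocks.

\section{Main Results}
\label{sec:main}

We first set up some notation. The blocks take values in Polish spaces. Let
$L^2_0$ be the space of real square integrable functions with mean zero under
$\Pi$, with inner product $\ip{\cdot}{\cdot}$ and norm $\norm{\cdot}$. We center
$g$, $g_1$ and $g_2$, and we assume that $g\ne0$. The update of $B_i$ acts on
$L^2_0$ as the conditional expectation given the other blocks. This is an
orthogonal projection, which we call $P_i$. The sampler has a \textit{spectral
gap} if $P_1\cdots P_d$ has spectral radius less than one. In that case, so does
the product of the $P_i$ in any other order (\citealp[Theorem 1.1]{CLM};
\citealp[Corollary 3.5]{MH}). Every nondegenerate Gaussian target gives a
spectral gap \citep{Am}.

As in \citet{JH}, the \textit{geometric convergence rate} $\rho_*$ is the infimum
of those $r$ for which the total variation distance to stationarity after $n$
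iterations is at most $Mr^n$ for all $n$, where $M$ is a function of the starting
point that is integrable under the invariant distribution. Their argument for
the equality of rates works for every $d$ and for cyclic shifts as well, because
kernels of the form $K_1K_2$ and $K_2K_1$ satisfy
$(K_2K_1)^{n+1}=K_2(K_1K_2)^nK_1$. When $d=2$, we use the standard fact
\citep[see][]{LWK,RR} that
\begin{equation}\label{eq:rate}
  \norm{P_1P_2}^2\le\rho_* .
\end{equation}
To see this, let $\phi\in L^2_0$ be a bounded function of $z$. Then
$\ip{\phi}{(P_1P_2P_1)^n\phi}=O(r^n)$ for every $r>\rho_*$, so the spectral
measure of $\phi$ is carried by $[0,\rho_*]$, and such functions are dense in the
range of $P_1$. For a strictly positive target on a finite space, equality holds
in \eqref{eq:rate}, since $\norm{(P_1P_2)^n}\le\norm{P_1P_2}^{2n-1}$.

All of our estimators have a common form. Given $f=(f_1,\dots,f_d)$ with
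$f_i\in L_0^2$, evaluate $f_i$ just after each update of $B_i$, and add up the
results over $n$ sweeps. If there is a spectral gap, then at stationarity the
variance of the sum, divided by $n$, converges to
\begin{equation}\label{eq:series}
  \mathcal V(f)=\sum_{i=1}^d\Big\{\norm{f_i}^2
  +2\sum_{t=1}^\infty\ip{f_i}{P_{i+1}\cdots P_{i+t}f_{i+t}}\Big\},
\end{equation}
where indices are read modulo $d$. Listing only the nonzero entries of $f$, we
get
\[
  \sigma^2 \mbox{ from } f_d=g,\qquad
  \sigma_j^2 \mbox{ from } f_j=g,\qquad
  \sigma_*^2 \mbox{ from } f_1=g_1,\ f_d=g_2 .
\]
For $d$-tuples, write $\ip uv=\sum_i\ip{u_i}{v_i}$ and $\norm u^2=\ip uu$. Part
(a) of the next lemma is the martingale approximation of \citet{GL}, in the form
used for deterministic sweeps by \citet{BZC}. Part (b) is our tool for comparing
two estimators.

\begin{lemma}\label{lem:inc}
Let $P_1,\dots,P_d$ be orthogonal projections on a real Hilbert space $H$ whose
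product has spectral radius less than one. Let $f\in H^d$, and define
$\mathcal V(f)$ by \eqref{eq:series}.
\begin{enumerate}
\item[(a)] There is exactly one pair $u,p\in H^d$ such that, for all $i$ modulo
$d$,
\begin{equation}\label{eq:inc}
  P_iu_i=0,\qquad P_ip_i=p_i,\qquad p_{i+1}=p_i+u_i-f_i .
\end{equation}
We call $u$ the \emph{increments} of $f$. They satisfy $\sum_iu_i=\sum_if_i$ and
$\mathcal V(f)=\norm u^2$.
\item[(b)] Suppose that $w\in H^d$ satisfies $P_iw_i=0$ for all $i$ and
$\sum_iw_i=0$. Let $S=(S_1,\dots,S_d)$, where $S_i=w_1+\dots+w_i$. Then
\begin{equation}\label{eq:key}
  \ip Su=\ip Sf\qquad\mbox{and}\qquad \ip Sw=\tfrac12\norm w^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
With $h_i=p_i+u_i$, the conditions \eqref{eq:inc} say that $p_i=P_ih_i$ and
$h_i=f_i+P_{i+1}h_{i+1}$. By iteration, the only solution is
$h_i=f_i+\sum_{t\ge1}P_{i+1}\cdots P_{i+t}f_{i+t}$. Summing the last equation of
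\eqref{eq:inc} gives $\sum_iu_i=\sum_if_i$. Since $h_i-f_i=p_{i+1}$,
\[
  \mathcal V(f)=\sum_i\big\{2\ip{f_i}{h_i}-\norm{f_i}^2\big\}
  =\sum_i\big\{\norm{h_i}^2-\norm{p_{i+1}}^2\big\}=\norm u^2 .
\]
For (b), put $S_0=0$ and note that $S_d=0$ and $w_i\perp p_i$. Summation by parts
yields
\[
  0=\sum_i\ip{S_i-S_{i-1}}{p_i}=\sum_i\ip{S_i}{p_i-p_{i+1}}=\ip S{f-u}.
\]
The second identity follows by summing
$\norm{S_i}^2-\norm{S_{i-1}}^2=2\ip{S_i}{w_i}-\norm{w_i}^2$.
\end{proof}

For a Gibbs sampler, the update of $B_i$ does not change the value of $p_i$.
Hence, up to two boundary terms, the sum based on $f$ equals the sum based on
$u$. The latter is a martingale whose changes over successive sweeps are
stationary and ergodic, so a CLT with variance $\mathcal V(f)$ holds \citep{Bi}.
Also, since the increments add up to $g$, each of $\sigma^2$, $\sigma_j^2$ and
$\sigma_*^2$ is at least $\norm g^2/d>0$.

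Our first result concerns the sampler studied by \citet{JH}.

\begin{proposition}\label{prop:two}
Let $d=2$, $\rho\in(0,1)$ and $\gamma\in[0,1)$. If $\rho_*\le\rho$ and
$\gamma(\Pi)\le\gamma$, then, for every $g$ of the form \eqref{eq:g},
\begin{equation}\label{eq:two}
  \frac12\le\frac{\sigma_*^2}{\sigma^2}\le
  1+\frac{(1+\rho)(1+\gamma)}{2(1-\gamma)} .
\end{equation}
For each such $\rho$ and $\gamma$, neither constant can be improved, even among
strictly positive targets on finite product spaces.
\end{proposition}

\begin{proof}
By \eqref{eq:rate}, there is a spectral gap. Let
$\mathcal N=\ker P_1\cap\ker P_2$, which is the space called $M_{11}$ by
\citet{Qin}. Let $Q$ be the orthogonal projection onto $\mathcal N$, and put
$r_i=Qg_i$. Let $u$ and $v$ be the increments that give $\sigma^2$ and
$\sigma_*^2$. Applying \eqref{eq:key} with $w=(r,-r)$, for all
$r\in\mathcal N$, gives $Qu_1=0$ and $Qv_1=r_1$. Moreover, $v_1-u_1=u_2-v_2$
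belongs to $\mathcal N$, so it equals $r_1$. Since $Qu_2=Qg=r_1+r_2$, we can
write
\[
  u=(u_1,\ t+r_1+r_2),\qquad v=(u_1+r_1,\ t+r_2),
\]
where $u_1$ and $t$ are orthogonal to $\mathcal N$ and $P_2t=0$. With
$A=\norm{u_1}^2+\norm t^2$, we obtain
\begin{equation}\label{eq:dec}
  \sigma^2=A+\norm{r_1+r_2}^2,\qquad
  \sigma_*^2=A+\tfrac12\norm{r_1+r_2}^2+\tfrac12\norm{r_1-r_2}^2 .
\end{equation}
This proves the lower bound in \eqref{eq:two}.

For the upper bound, we first show that
\begin{equation}\label{eq:angle}
  \norm{(I-P_1)t}^2\le\rho\norm t^2 .
\end{equation}
The space $\mathcal N^\perp$ is the closure of the sum of the ranges of $P_1$ and
$P_2$, and $t=(I-P_2)t$. By continuity, it therefore suffices to treat
$t=(I-P_2)\phi$ with $P_1\phi=\phi$. In that case
$\norm t^2=\ip{P_1t}{\phi}\le\norm{P_1t}\norm\phi$, and
$\norm t^2\ge(1-\rho)\norm\phi^2$ by \eqref{eq:rate}. Hence
$\norm{P_1t}^2\ge(1-\rho)\norm t^2$, which is \eqref{eq:angle}.

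Now let $a_i=(I-P_1)g_i$, so that $Qa_i=r_i$. We have
\[
  a_1+a_2=(I-P_1)(u_1+u_2)=\{u_1+(I-P_1)t\}+\{r_1+r_2\},
\]
and the two terms in braces are orthogonal. By \eqref{eq:angle} and
Cauchy--Schwarz, the first has squared norm at most $(1+\rho)A$. Thus
$\norm{a_1+a_2}^2\le(1+\rho)\sigma^2$. The definition of $\gamma(\Pi)$ gives
$2|\ip{a_1}{a_2}|\le\gamma(\norm{a_1}^2+\norm{a_2}^2)$, and so
\[
  \norm{r_1-r_2}^2\le\norm{a_1-a_2}^2
  \le\frac{1+\gamma}{1-\gamma}\norm{a_1+a_2}^2
  \le\frac{(1+\rho)(1+\gamma)}{1-\gamma}\,\sigma^2 .
\]
Combining this with \eqref{eq:dec} completes the proof of \eqref{eq:two}.

\medskip
We turn to sharpness. We will hide two random signs in $X$ and $Y$ in such a way
that each can be read with the help of $Z$, while $(X,Y)$ reveals only their
sum. The use of a shared random key for this purpose comes from secure
computation \citep{FKN}. A large table of keys keeps the convergence rate small.

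Fix an integer $n>2/\rho$, and put $\rho_0=\rho-2/n$. Take the following to be
independent: a pair $(\alpha,\beta)\in\{-1,1\}^2$ with
$\E\alpha=\E\beta=0$ and $\E\alpha\beta=-\gamma$; a uniform $n\times n$ table $T$
with entries in $\mathbb Z_3$; uniform indices $I_1,I_2\in\{1,\dots,n\}$; and a
Bernoulli$(\rho_0)$ variable $F$. Using arithmetic modulo $3$, define
\[
  X=\big(I_1,\ (\alpha+T_{I_1k})_{k=1}^n\big),\qquad
  Y=\big(I_2,\ (\beta-T_{kI_2})_{k=1}^n\big),\qquad
  Z=\begin{cases}(0,T)&\mbox{if }F=0,\\ (1,X,Y)&\mbox{if }F=1.\end{cases}
\]
Let $\Pi$ be the law of $(X,Y,Z)$, and let $\psi=\alpha+\beta\in\{-2,0,2\}$. We
need four facts.

\begin{enumerate}
\item[(i)] The variables $(1-F)\alpha$ and $(1-F)\beta$ are functions of $(X,Z)$
and $(Y,Z)$, respectively. Adding entry $I_2$ of the vector in $X$ to entry $I_1$
of the vector in $Y$ gives $\psi$ modulo $3$. So $\psi$ is a function of $(X,Y)$,
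and $F\psi$ is a function of $Z$.

\item[(ii)] We have $(1-F)(\alpha-\beta)\in\mathcal N$. Its conditional mean
given $Z$ is clearly zero. Given $(\alpha,\beta,I_1,I_2)$, the two vectors in $X$
and $Y$ are uniform subject to the single constraint in (i). Hence the law of
$(X,Y)$ given $(\alpha,\beta)$ depends only on $\psi$, and
$\E[\alpha-\beta|X,Y]=\E[\alpha-\beta|\psi]=0$.

\item[(iii)] We have $\gamma(\Pi)=\gamma$. Given $Z=(0,T)$, the variables $X$ and
$Y$ are one-to-one functions of $(I_1,\alpha)$ and $(I_2,\beta)$. Given any other
value of $Z$, they are constant.

\item[(iv)] We have $\norm{P_1P_2}^2\le\rho$. Expand a centered function
$\phi(T)$ in the characters of $\mathbb Z_3^{n\times n}$. Conditioning on row
$I_1$ and column $I_2$ retains only the characters that involve no other cell, so
a given nontrivial character is retained with probability at most $2/n$. That row
and column, together with $(I_1,I_2,\alpha,\beta)$, determine $(X,Y)$. Hence the
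squared maximal correlation between $T$ and $(X,Y)$ is at most $2/n$. For every
centered $h(X,Y)$, it follows that
\[
  \norm{P_1h}^2=\rho_0\norm h^2+(1-\rho_0)\E\big(\E[h|T]^2\big)\le\rho\norm h^2 .
\]
\end{enumerate}

First take $g_1=(1-F)\alpha$ and $g_2=-(1-F)\beta$. By (ii), $g\in\mathcal N$, so
$u=(0,g)$ and $A=0$. By (i), $g_1-g_2=\psi-F\psi$ is orthogonal to $\mathcal N$,
so $r_1=r_2$. Then \eqref{eq:dec} gives $\sigma_*^2/\sigma^2=1/2$.

Next take
\[
  g_1=(1+\rho_0)(1-F)\alpha,\qquad
  g_2=(1+\rho_0)(1-F)\beta-(1-\rho_0)F\psi ,
\]
so that $g=(1+\rho_0-2F)\psi$. For $f=(0,g)$, the equations \eqref{eq:inc} are
solved by $p=(F\psi,\psi)$ and $u=((1-F)\psi,(\rho_0-F)\psi)$. Since
$\E\psi^2=2(1-\gamma)$, we get $\sigma^2=2(1-\rho_0^2)(1-\gamma)$. By (i) and
(ii), $r_1+r_2=0$ and $r_1-r_2=(1+\rho_0)(1-F)(\alpha-\beta)$. Hence
$\norm{r_1-r_2}^2=2(1+\rho_0)^2(1-\rho_0)(1+\gamma)$, and
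\[
  \frac{\sigma_*^2}{\sigma^2}=1+\frac{(1+\rho_0)(1+\gamma)}{2(1-\gamma)} .
\]
This tends to the upper bound in \eqref{eq:two} as $n\to\infty$.

It remains to make the target strictly positive. Independently replace each of
$X$ and $Y$, with probability $\epsilon$, by a uniform point of
$\{1,\dots,n\}\times\mathbb Z_3^n$, and leave $Z$ unchanged. By Jensen's
inequality, averaging a function over this noise does not increase its norm, so
neither $\norm{P_1P_2}$ nor $\gamma(\Pi)$ increases. The new target is strictly
positive on the product of the ranges of the three variables, so it has
$\rho_*\le\rho$. Extend $g_1$ and $g_2$ by zero where they are undefined, and
recenter them. As $\epsilon\to0$, the probability of each finite path that is
possible under the original target converges to its original value, and these
limits add up to one. So each covariance in \eqref{eq:series} converges. The
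$t$th term is $O(\rho^{t/2})$ uniformly in $\epsilon$, and therefore $\sigma^2$
and $\sigma_*^2$ converge too.
\end{proof}

\begin{remark}
By \eqref{eq:dec}, $\sigma^2-\sigma_*^2=2\ip{Qg_1}{Qg_2}$ when $d=2$. So the two
variances agree if $g$ depends only on $(x,z)$, or only on $(y,z)$.
\end{remark}

For more blocks, we need a supply of examples. The next lemma is a converse to
Lemma~\ref{lem:inc}(b). It turns numerical solutions of the identities
\eqref{eq:key} into Gaussian Gibbs samplers. We write $u\cdot v$ and $|u|$ for
the inner product and norm in $\R^d$, and $\one$ for the vector of ones.

\begin{lemma}\label{lem:real}
Let $u,v\in\R^d$, put $w=u-v$ and $S_i=w_1+\dots+w_i$, and suppose that
\begin{equation}\label{eq:adm}
  w\ne0,\qquad \one\cdot w=0,\qquad S\cdot u=0 .
\end{equation}
\begin{enumerate}
\item[(a)] If $w_1\ne0$, then there is a sequence of nondegenerate Gaussian
targets on $\R^{d+3}$, with $d$ blocks, and quadratic functions of the form
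\eqref{eq:g}, along which $(\sigma^2,\sigma_*^2)\to(|u|^2,|v|^2)$.
\item[(b)] If $S_j\,(\one\cdot u)=-|w|^2/2$, then there is a sequence of such
targets and quadratic functions along which
$(\sigma^2,\sigma_j^2)\to(|u|^2,|v|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first solve the problem with projections on a Euclidean space. For
$\epsilon>0$, let
\[
  G=\one\one^T+\epsilon\big(I-ww^T/|w|^2\big).
\]
This matrix is positive semidefinite, and its kernel is spanned by $w$. Hence it
is the Gram matrix of vectors $e_1,\dots,e_d$ that span $H=\R^{d-1}$ and whose
only linear relation, up to a multiple, is $\sum_iw_ie_i=0$. Let $P_i$ be the
projection onto $e_i^\perp$. A vector whose norm is preserved by $P_1\cdots P_d$
is orthogonal to every $e_i$, so $\norm{P_1\cdots P_d}<1$ and
Lemma~\ref{lem:inc} applies. Put $\ell=\sum_iu_ie_i=\sum_iv_ie_i$.

Suppose that $f_k=\ell$ is the only nonzero entry of $f$. The $i$th increment is
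a multiple of $e_i$, and the increments add up to $\ell$. So they equal
$(u_i-\tau w_i)e_i$ for some $\tau\in\R$. Applying \eqref{eq:key} to the tuple
$(w_ie_i)_{i=1}^d$ gives
\[
  \sum_{i=1}^d\sum_{m\le i}w_mG_{mi}(u_i-\tau w_i)
  =\sum_{m\le k}\sum_{i=1}^dw_mG_{mi}u_i .
\]
As $\epsilon\to0$, every $G_{mi}$ tends to $1$. The coefficients of this linear
equation in $\tau$ therefore converge to those of
$-\tau|w|^2/2=S_k(\one\cdot u)$. For $k=d$, we get $\tau\to0$ and
$\mathcal V(f)\to|u|^2$. For $k=j$, under the hypothesis of (b), we get
$\tau\to1$ and $\mathcal V(f)\to|v|^2$.

Under the hypothesis of (a), the vectors $e_2,\dots,e_d$ are linearly
independent. We can therefore choose $p_2\in H$ so that
$p_i=p_2+\sum_{2\le m<i}v_me_m$ is orthogonal to $e_i$ for each $i=2,\dots,d$.
Put $p_1=0$, and take
\[
  f_1=\ell_1:=v_1e_1-p_2,\qquad f_d=\ell_2:=p_d+v_de_d ,
\]
with all other entries zero. Then $\ell_1+\ell_2=\ell$, and \eqref{eq:inc} holds
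with increments $v_ie_i$. Thus $\mathcal V(f)\to|v|^2$ in this case too.

Now fix $\epsilon$. We approximate these values of $\mathcal V$ using the
description of Gaussian Gibbs samplers by projections \citep[see][]{Am}. For
$\delta>0$, let $V\sim\mathrm N(0,(G+\delta I)^{-1})$. The linear functions
$e_i^\delta=((G+\delta I)V)_i$ have Gram matrix $G+\delta I$, and $e_i^\delta$ is
uncorrelated with $V_k$ for $k\ne i$. So the Gibbs update of $V_i$ acts on linear
functions as the projection onto $(e_i^\delta)^\perp$. Write each of the vectors
$\ell,\ell_1,\ell_2$ that is in use as a combination of the $e_i$, and let
$\ell^\delta,\ell_1^\delta,\ell_2^\delta$ be the same combinations of the
$e_i^\delta$. In case (a), choose the coefficients so that
$\ell^\delta=\ell_1^\delta+\ell_2^\delta$. Each inner product in
\eqref{eq:series} is a continuous function of the Gram matrix, so it converges to
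its Euclidean counterpart as $\delta\to0$.

The sum of the series need not converge in the same way, so we damp it. Let
$(\eta_1,\eta_2)$ be independent of $V$ and standard bivariate normal with
correlation $\sqrt\lambda$, where $0<\lambda<1$. Take the blocks to be
$(V_1,\eta_1),(V_2,\eta_2),V_3,\dots,V_d$, and multiply each of our linear
functions by $\eta_2$. The $V$ and $\eta$ chains are independent. Hence the
$(i,t)$ term of \eqref{eq:series} is multiplied by $\lambda^{m}$, where
$m\ge\lfloor t/d\rfloor$ counts the updates of the second block among the steps
$i+1,\dots,i+t$. By dominated convergence, we may now let $\delta\to0$ inside the
series. The Euclidean series converges absolutely, so we may then let
$\lambda\to1$. This recovers the Euclidean values of $\mathcal V$.

Finally, put $X=(V_1,\eta_1)$, and adjoin $Y=V_1+\kappa N$ to the first block,
where $\kappa>0$ and $N$ is an independent standard normal. This does not alter
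the $(V,\eta)$ chain, and the successive values of $N$ are iid and independent of
that chain. In case (b), take $g=\eta_2\ell^\delta(V)$. In case (a), take
\[
  g_1=\eta_2\,\ell_1^\delta(V),\qquad
  g_2=\eta_2\,\ell_2^\delta(Y,V_2,\dots,V_d)
     =\eta_2\,\ell_2^\delta(V)+c\kappa\eta_2N,
\]
where $c$ is the coefficient of $V_1$ in $\ell_2^\delta$. The last term adds
$c^2\kappa^2$ to both $\sigma^2$ and $\sigma_*^2$. Choosing $\epsilon$,
$\lambda$, $\delta$ and $\kappa$, in that order, gives any desired accuracy.
\end{proof}

We can now identify the constant that replaces $1/2$ when there are $d$ blocks.

\begin{proposition}\label{prop:many}
Let $d\ge2$, and suppose that the block Gibbs sampler has a spectral gap. Then,
for every $g$ of the form \eqref{eq:g},
\begin{equation}\label{eq:many}
  \sigma_*^2\ge\sin^2\Big(\frac{\pi}{2d}\Big)\,\sigma^2 .
\end{equation}
For each $d$, the constant is sharp and $\sigma_*^2/\sigma^2$ is unbounded, even
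among Gaussian targets and quadratic functions. Moreover, \eqref{eq:many} holds
for every $g\in L_0^2$ if $\sigma_*^2$ is replaced by the asymptotic variance
under any other ordering of the $d$ blocks.
\end{proposition}

\begin{proof}
Put $\theta=\pi/(2d)$. Let $u$ be the increments that give $\sigma^2$, and let
$v$ be those of the competing estimator, indexed by block. In every case
$P_iv_i=0$ and $\sum_iv_i=g$, so Lemma~\ref{lem:inc}(b) applies to $w=u-v$. We
may assume that $w\ne0$. Since $S_d=0$, we get $\ip Su=0$ and
$\ip Sw=\norm w^2/2$.

The discrete Wirtinger inequality \citep{FTT} states that
\[
  \sum_{i=1}^d(x_i-x_{i-1})^2\ge4\sin^2\theta\sum_{i=1}^dx_i^2
\]
for real $x_0,\dots,x_d$ with $x_0=x_d=0$. Applying it to the coordinates of the
$S_i$ in an orthonormal basis gives $\norm w\ge2\norm S\sin\theta$. So the
component of $w$ along $S$ has length
$\norm w^2/(2\norm S)\ge\norm w\sin\theta$. Because $u\perp S$, it follows that
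$\ip uw\le\norm u\norm w\cos\theta$. Therefore
\[
  \norm v^2=\norm{u-w}^2
  \ge\norm u^2-2\norm u\norm w\cos\theta+\norm w^2
  \ge\norm u^2\sin^2\theta ,
\]
which proves both inequalities.

For sharpness, define $w,s\in\R^d$ by $w_i=\cos((2i-1)\theta)$ and
$s_i=\sin((2i-1)\theta)$. Standard trigonometric sums give
\begin{equation}\label{eq:trig}
\begin{gathered}
  \one\cdot w=0,\qquad \one\cdot s=\csc\theta,\qquad w\cdot s=0,\qquad
  |w|^2=|s|^2=d/2,\\
  S_i=\frac{\sin(2i\theta)}{2\sin\theta}=\frac{w_i+s_i\cot\theta}{2}.
\end{gathered}
\end{equation}
Take $v=-s\tan\theta$ and $u=v+w$. Then \eqref{eq:adm} holds, $w_1\ne0$, and
$|v|^2/|u|^2=\sin^2\theta$. Now apply Lemma~\ref{lem:real}(a). For unboundedness,
let $c\to-1$ in \eqref{eq:toy}, after appending $d-2$ independent normal blocks.
\end{proof}

One might attribute this factor of order $d^2$ to the wrong invariant
distribution. Our last result shows that valid cyclic shifts produce almost the
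same factor. Let $R(d,j)$ be the supremum of $\sigma^2/\sigma_j^2$ over all
$d$-block samplers with a spectral gap and all nonzero $g\in L^2_0$, and let
$R(d)=\max_{1\le j\le d-1}R(d,j)$.

\begin{proposition}\label{prop:shift}
Let $d\ge2$ and $1\le j\le d-1$, and put $J=j(d-j)$.
\begin{enumerate}
\item[(a)] If there is a spectral gap, then
$|\sigma-\sigma_j|\le2\sqrt{J/d}\,\norm g$ for every $g\in L_0^2$.
\item[(b)] We have
\[
  1+4J\Big(1-\frac{3J}{d^2-1}\Big)\le R(d,j)\le\big(1+2\sqrt J\,\big)^2 .
\]
\item[(c)] We have $R(2)=1$, $R(3)=2+\sqrt3$ and $R(4)=4+2\sqrt2$. There is an
absolute constant $C$ such that, for all $d$,
\[
  \csc^2\Big(\frac\pi{2d}\Big)-C\le R(d)\le\csc^2\Big(\frac\pi{2d}\Big).
\]
\end{enumerate}
Parts (b) and (c) remain true if the supremum is restricted to Gaussian targets
and quadratic functions.
\end{proposition}

\begin{proof}
Let $u$ and $v$ be the increments that give $\sigma^2$ and $\sigma_j^2$, and put
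$w=u-v$. By \eqref{eq:key}, $\ip Su=0$ and $\ip Sv=\ip{S_j}g$. Hence
\begin{equation}\label{eq:shift}
  \ip Su=0\qquad\mbox{and}\qquad\ip{S_j}g=-\tfrac12\norm w^2 .
\end{equation}
Define $a\in\R^d$ by $a_i=1-j/d$ for $i\le j$ and $a_i=-j/d$ for $i>j$. Then
$S_j=\sum_ia_iw_i$ and $|a|^2=J/d$, so $\norm{S_j}\le\sqrt{J/d}\,\norm w$. By
\eqref{eq:shift}, $|\sigma-\sigma_j|\le\norm w\le2\sqrt{J/d}\,\norm g$. This
proves (a). The upper bound in (b) follows because $\norm g^2\le d\sigma_j^2$.

Reversing the order of the blocks replaces $P_1\cdots P_d$ by its adjoint. By
\eqref{eq:series}, this leaves $\sigma^2$ unchanged. In particular $R(2)=1$, and
we assume from now on that $d\ge3$.

For the lower bound in (b), define $b\in\R^d$ by $b_i=(d+1-2i)/(2d)$. Both $a$
and $b$ are orthogonal to $\one$, and
\[
  a\cdot b=\frac{J}{2d}=\frac{|a|^2}{2},\qquad
  |a-b|^2=|b|^2=\frac{d^2-1}{12d}.
\]
Let $a^\circ$ be the component of $a$ orthogonal to $a-b$. Then
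\[
  a\cdot a^\circ=b\cdot a^\circ=|a^\circ|^2
  =\frac Jd\Big(1-\frac{3J}{d^2-1}\Big)>0 .
\]
Take $w=-2d\,a^\circ$, $v=\one$ and $u=v+w$. We have $S_j=a\cdot w$ and
$\one\cdot S=d\,(b\cdot w)$, so $dS_j=\one\cdot S=-|w|^2/2$. Since
$S\cdot w=|w|^2/2$ and $\one\cdot u=d$, the hypotheses of
Lemma~\ref{lem:real}(b) hold. Hence
$R(d,j)\ge|u|^2/|v|^2=1+4d|a^\circ|^2$, as claimed.

The upper bound in (c) comes from Proposition~\ref{prop:many}. For the lower
bound, we adjust the vectors in \eqref{eq:trig}. Let $r$ be the component of
$\one$ orthogonal to $s$. It is also orthogonal to $w$ and $S$, and
\[
  \one\cdot r=|r|^2=\frac{d^2\sin^2\theta-2}{d\sin^2\theta},
\]
where $d^2\sin^2\theta\ge9/4$ because $d\ge3$. Put
\[
  q=\frac{d\sin(\pi/d)}{4\sin(\pi j/d)},\qquad
  v=-s\tan\theta+\frac{(1-q)\sec\theta}{|r|^2}\,r,\qquad u=v+w .
\]
Then \eqref{eq:adm} holds. Also $\one\cdot u=-q\sec\theta$, so
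$S_j(\one\cdot u)=-d/4=-|w|^2/2$. Since $v\cdot w=0$, Lemma~\ref{lem:real}(b)
gives
\[
  R(d,j)\ge1+\frac{|w|^2}{|v|^2}=1+\frac{\cot^2\theta}{1+\Delta}
  \ge\csc^2\theta-\Delta\cot^2\theta,
  \qquad\mbox{where }\ \Delta=\frac{2(1-q)^2}{d^2\sin^2\theta-2}.
\]
Let $j$ be the integer nearest to $(d/\pi)\arcsin(\pi/4)$. Then $q=1+O(1/d)$, so
$\Delta\cot^2\theta$ is bounded. This proves the lower bound in (c). When $d=4$
and $j=1$, we have $q=1$, and hence $R(4)=\csc^2(\pi/8)=4+2\sqrt2$.

Only $R(3)$ remains. By the invariance under reversal, the asymptotic variance of
a three-block sampler depends only on which block is updated second. After
relabeling the blocks, $R(3)$ is therefore the supremum of
$\sigma_1^2/\sigma^2$. Return to the increments in \eqref{eq:shift}, with $j=1$,
and let $m=(u+v)/2$. Then \eqref{eq:shift} and \eqref{eq:key} give
$\ip Sm=-\norm w^2/4$ and $\sum_i\ip{w_1}{m_i}=-\norm w^2/2$. Define
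\begin{align*}
  k&=2\sqrt3\,(w-S)+(1+\sqrt3)(w_1,w_1,w_1)\\
   &=\big((1+\sqrt3)w_1,\ (1-\sqrt3)w_1,\ (1+\sqrt3)w_1+2\sqrt3\,w_3\big).
\end{align*}
The first expression gives $\ip mk=2\sqrt3\ip mw-\norm w^2/2$. The second, along
with $w_2=-w_1-w_3$, gives $8\norm w^2-\norm k^2=\norm{(\sqrt3-1)w_1-2w_3}^2$.
Consequently,
\begin{align*}
  (\sqrt3+1)\norm u^2-(\sqrt3-1)\norm v^2
  &=2\norm m^2+\tfrac12\norm w^2+2\sqrt3\ip mw\\
  &=2\norm m^2+\ip mk+\norm w^2\\
  &=2\norm{m+k/4}^2+\tfrac18\norm{(\sqrt3-1)w_1-2w_3}^2\ \ge\ 0 .
\end{align*}
Thus $\sigma_1^2\le(2+\sqrt3)\sigma^2$. On the other hand, the vectors
\[
  u=(\sqrt3-1,\ 2,\ 5-\sqrt3),\qquad v=(3+\sqrt3,\ -2\sqrt3,\ 3+\sqrt3)
\]
satisfy the hypotheses of Lemma~\ref{lem:real}(b) with $j=1$, and
$|v|^2/|u|^2=(36+12\sqrt3)/(36-12\sqrt3)=2+\sqrt3$.
\end{proof}

For $d\ge3$, we have $3J/(d^2-1)\le4/5$, so part (b) shows that $R(d,j)$ is of
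order $j(d-j)$, uniformly in $j$. It also shows that $R(d,1)\sim4d$. That is,
moving a single block from one end of the sweep to the other can change the
effective sample size by a factor of about $4d$. Part (a) identifies what
survives of the equivalence. The square roots of the integrated autocorrelation
times, $\sigma/\norm g$ and $\sigma_j/\norm g$, differ by at most $\sqrt d$,
however small the gap is. So all cyclic shifts are about equally efficient for a
function whose autocorrelation time is much longer than $d$ sweeps.

\begin{remark}
The Gaussian examples of Lemma~\ref{lem:real} have spectral gaps that tend to
zero. For $d\ge3$, we have not determined the best constants under a prescribed
bound on the convergence rate, as Proposition~\ref{prop:two} does for $d=2$. Nor
have we found the exact value of $R(d)$ for $d\ge5$.
\end{remark}

\end{document}
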